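\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Tracking Moving Densities at a Dimension-Free Rate: Beyond the Optimal Sliding Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tracking Moving Densities at a Dimension-Free Rate}
\institute{}
\maketitle

\begin{abstract}
Sliding window estimators track a dynamic density by averaging past batches in place, although the density often changes because it moves. We determine the minimax rate of the mean integrated squared error (MISE) for the current density when an unknown $s$-smooth density on the $d$-dimensional torus is carried by an unknown, spatially smooth, time-varying flow and also changes shape. The motion costs only as much as tracking one real parameter. For bounded speed it contributes $N^{-2/3}$, for every $d$ and every $s>1$, where $N$ is the number of observations per unit of displacement. There is no logarithmic factor, and no bound is needed on the deformation accumulated over time. The Gaussian sliding window loses a power of $N$ even with oracle weights, and so does every sliding window with symmetric kernels when $s<d+1$. We also show that the flow must have $d^2/(2s)+O(d)$ derivatives for this rate to hold. A rougher flow can hide changes by stirring them to fine scales.
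\end{abstract}

\section{Introduction}
Streams of small batches drawn from a changing density arise in imaging, process monitoring and sensing. The standard tool for them is the sliding window kernel density estimator \cite{zhou,heinz,takde}, and its theory concerns how much weight the past should receive. For example, Wang, Ding and Shahrampour \cite{wds} compute its exact MISE for a Gaussian density with moving mean and variance, find the best weights by quadratic programming, and ask for a theory covering mixtures and general densities. Mazzetto and Upfal \cite{mu} prove that a window is minimax optimal for smooth univariate densities when only the size of the drift is constrained. Han, Huang and Wang \cite{hhw} select windows from the data. Yao et al.\ \cite{yao} obtain time-averaged rates that are dimension-free up to logarithms, for densities convolved with a fixed Gaussian. None of these results says what can be gained when a density of finite smoothness changes by \emph{moving}.

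Work in imaging suggests that the gain can be large. Motion-corrected reconstruction estimates a density and a deformation jointly \cite{burger}. Hartmann et al.\ \cite{hartmann} prove consistency of such a reconstruction from sparse frames, and asymptotic normality of the drift estimate, when the motion is a translation along a parametric path. They leave nonparametric drift to future work. Recent minimax results for evolving distributions address other targets, such as Wasserstein forecasts \cite{kim} and velocity fields \cite{velocity}. A general flow raises two difficulties. It is not identifiable from the densities, and errors in it may grow exponentially over the long history that is needed to learn a rough shape.

In this work, we find the minimax rate for tracking a density carried by a smooth nonparametric flow. It is the sum of the rate without motion, which is of the type found in \cite{mu}, and the rate for tracking one real number. The bound holds at the current time and allows one observation per batch. We then prove that the optimally weighted estimator of \cite{wds} misses this rate by a power, and we locate the smoothness of the flow at which the rate breaks down. To our knowledge these are the first minimax results for this problem. The proofs borrow the invariance of the Hellinger distance under diffeomorphisms, which is familiar in density registration \cite{bauer}, the use of entropy to bound risk \cite{yb}, and the randomized telescoping sums of Rhee and Glynn \cite{rg}.

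\section{Problem Formulation and Algorithm}
At each time $i=1,\dots,T$ we observe $n$ points $x^{(i)}_1,\dots,x^{(i)}_n$ from a density $p_i$ on $\Tb^d=\R^d/\mathbb Z^d$. All points are independent, and the target is $p_T$. We write $\|\cdot\|$ for the $L^2$ norm. For $a\ge1$, $\|\cdot\|_{C^a}$ is the maximum of the supremum norms of the partial derivatives of order less than $a$ and the H\"older seminorms of exponent $a+1-\lceil a\rceil$ of those of order $\lceil a\rceil-1$. Seminorms use the $\ell^1$ distance, and norms of vector fields are maxima over components.

We fix $s>1$, $r>1$, $\beta\in[1/2,1]$ and $L\ge2$. Constants $c,C$, including those implicit in $\asymp$, depend only on $(d,s,r,\beta,L)$.

\vspace{.2cm}\noindent
{\bf Moving Densities:} Let $\tau\ge1$, $\eta\ge0$ and $c_0=1/(4d)$. A sequence $(p_1,\dots,p_T)$ belongs to $\Mc(\tau,\eta)$ if there are diffeomorphisms $G_i$ of $\Tb^d$ such that, with $F_{ij}=G_j^{-1}\circ G_i$,
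\begin{align}
&p_i\ge1/L,\qquad \|p_i\|_{C^s}\le L,\label{A1}\\
&F_{ij}=\Id+u_{ij},\qquad \|u_{ij}\|_{C^r}\le c_0(|i-j|/\tau)^\beta\quad\text{for }|i-j|\le\tau,\label{A2}\\
&\|p_{i+1}-(F_{i,i+1})_\#p_i\|\le\eta.\label{A3}
\end{align}
Here $F_\#p$ is the density of $F(X)$ for $X\sim p$. The map $F_{ij}$ carries positions at time $i$ to positions at time $j$, and $\eta$ bounds the change that the motion does not explain.

The case $\beta=1$ contains the flow of any velocity field with $C^r$ norm at most $c/\tau$, however irregular in time. The case $\beta=1/2$ is, up to a logarithm in $\tau$, the scaling of the random walks simulated in \cite{wds}. The densities must stay smooth, but no further condition is placed on $F_{ij}$ for $|i-j|>\tau$. We put $N=n\tau$ and assume throughout that batches are small, in the sense that
\begin{equation}\label{small}
n\le\tau^{2\beta},\qquad\text{equivalently}\qquad \tau\ge N^{1/(2\beta+1)}.
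\end{equation}

\noindent
{\bf Minimax MISE:} We define $MISE(\hat h)=\E\|\hat h-p_T\|^2$ and
\[
\Rc=\inf_{\hat h}\ \sup_{\Mc(\tau,\eta)}MISE(\hat h),
\]
where the infimum is over all estimators.

\vspace{.2cm}\noindent
{\bf Sliding Window Estimators:} These have the form
\begin{equation}\label{SW}
\hat h(x)=\sum_{i=1}^T\frac{\alpha_i}{n}\sum_{j=1}^nK_i(x-x^{(i)}_j),
\end{equation}
with nonrandom real weights $\alpha_i$ and nonrandom real even kernels $K_i\in L^2$. The estimator of \cite{wds} corresponds to $\alpha_i\ge0$, $\sum_i\alpha_i=1$, and a common wrapped Gaussian kernel of bandwidth $\sigma$.

\vspace{.2cm}\noindent
{\bf Motion-Compensated Estimator:} Our estimator has three steps, specified in the Appendix. First, it fits a whole trajectory of densities to a long window by least squares over a finite set. Second, it restarts from a point of the fitted trajectory and refits on a much shorter window. A bounded number of restarts gives a pilot estimate $q$. Third, it corrects $q$ in the directions $\dv(qv)$ in which $q$ can move, with short windows for low-frequency fields $v$ and longer windows for high-frequency ones.

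\section{Theoretical Result: The Cost of Motion}
Our main theorem shows that motion and change of shape contribute separately to the risk. Define
\[
r_+=1+\beta d+\frac d2\Big(\frac{\beta d}{s}-1\Big)_+,\qquad
r_-=1+\beta d+\frac{d-1}2\Big(\frac{\beta d}{s}-1\Big)_+.
\]
\begin{theorem}\label{th:main}
If $r>r_+$, then uniformly in $n$, $\tau$, $\eta$ and $T$,
\begin{equation}\label{rate}
\Rc\asymp N^{-\frac{2\beta}{2\beta+1}}+\min_{1\le t\le T}\Big\{(nt)^{-\frac{2s}{2s+d}}+\eta^2(t-1)^2\Big\}.
\end{equation}
The lower bound holds for every $r>1$.
\end{theorem}
All proofs are deferred to the Appendix. The second term, in which $t$ is an integer, is unavoidable even without motion. The first is the classical rate for the current value of a real parameter with a $\beta$-H\"older path, and its exponent involves neither $d$ nor $s$. When $\eta=0$, the second term is $(nT)^{-2s/(2s+d)}$. The shape is then learned as if the whole history were a sample from $p_T$, and only the first term remains for large $T$.

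As a special case we obtain the rate for the mixtures asked about in \cite{wds}.
\begin{corollary}\label{cor}
Let $p_i$ be a mixture of wrapped Gaussians with weights $\pi_{li}$, means $\mu_{li}$ and covariances $\Sigma_{li}$ whose eigenvalues lie in a fixed compact interval $I\subset(0,\infty)$. Suppose that for all $i,j$,
\[
\sum_l|\pi_{li}-\pi_{lj}|+\max_l\big(|\mu_{li}-\mu_{lj}|+|\Sigma_{li}-\Sigma_{lj}|\big)\le(|i-j|/\tau)^\beta.
\]
If $T\ge\tau$, one estimator has MISE at most $C(d,\beta,I)N^{-2\beta/(2\beta+1)}$ for all such sequences, whatever the number of components.
\end{corollary}

The next theorem shows that weighting cannot replace motion compensation. The weights and kernels in it may depend on the true densities, as the optimal weights of \cite{wds} do.
\begin{theorem}\label{th:sw}
Let $N\ge C$ and let $T$ be arbitrary.
\begin{enumerate}
\item[(a)] There is a sequence in $\Mc(\tau,0)$, consisting of translates of one density, on which every estimator \eqref{SW} has MISE at least $cN^{-2s/(2s+d+1/\beta)}$.
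\item[(b)] There is a sequence in $\Mc(\tau,0)$, consisting of translates of one wrapped Gaussian, on which the estimator of \cite{wds} has MISE at least $cN^{-4/(4+d+2/\beta)}$ for all weights and bandwidths.
\end{enumerate}
\end{theorem}
The bound in (b) always exceeds $N^{-2\beta/(2\beta+1)}$ by a power of $N$, and the bound in (a) does so when $s<1+\beta d$. For example, take $d=3$, $s=2$, $\beta=1$ and a long history. Treating the motion as unstructured drift, with $\eta\asymp1/\tau$, gives $N^{-4/9}$. No estimator \eqref{SW} improves on $N^{-1/2}$. The minimax rate is $N^{-2/3}$ as soon as $r>4.75$.

Over a bounded multiple of the time $\tau$, the proof of Theorem \ref{th:main} only uses $r>1+\beta d$. The last theorem shows that a long history really requires more.
\begin{theorem}\label{th:stir}
If $1<r<r_-$, there is $\kappa>0$ such that $\Rc\ge cN^{-2\beta/(2\beta+1)+\kappa}$ for all $N\ge C$, all $T$ and all $\eta\ge0$.
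\end{theorem}
The critical smoothness of the flow is therefore exactly $1+\beta d$ when $s\ge\beta d$, which includes $d=1$. For fixed $s$ it is $\beta d^2/(2s)+O(d)$. The flow in the proof repeatedly makes an undetectably small change at a moderate frequency and shears it to a higher frequency, where it is stored while the next change is made.

\section{Conclusion}
We showed that smooth motion adds only a one-parameter tracking error to the MISE, and that optimally weighted sliding windows can miss this rate by a power. Our estimator needs the parameters of the class and searches exponentially large sets, so it establishes a statistical limit and is not a practical algorithm. Whether the rate is attainable in polynomial time is open. We have also not determined the exact rate for $r\le r_+$, or the position of the threshold inside $[r_-,r_+]$ when $s<\beta d$.

\section{Appendix: Proof of Theorem \ref{th:main} and Corollary \ref{cor}}
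Write $\rho=r-1$. We use two classical entropy bounds \cite{kt}. A bounded subset of $C^s$ has an $\eps$-net in $L^2$ of log-size at most $C\eps^{-d/s}$. The ball of radius $A$ in $C^r$ has a $\zeta$-net in $C^1$, contained in the ball, of log-size at most $C(A/\zeta)^{d/\rho}$.

\subsection{Blocks and Square Roots}
Let $\eps^2$ be the right side of \eqref{rate}. We may assume that $\eps$ is below a small constant, since otherwise $\hat h\equiv1$ suffices. Put
\[
m=\lceil \eps^{-2}/n\rceil,\quad t_0=\lceil\eps^{-2-d/s}/n\rceil,\quad B=\lfloor t_0/m\rfloor,\quad Q=\lfloor\eps^{-1/\beta}/2\rfloor.
\]
The minimizer in \eqref{rate} is at least $t_0$, so $t_0\le T$ and $\eta(t_0-1)\le\eps$. We keep the last $Bm$ batches and group them into blocks $1,\dots,B$ of $m$ batches each. Since $N\ge\eps^{-2-1/\beta}$ and \eqref{small} holds,
\begin{equation}\label{blocks}
1\le B\le2\eps^{-d/s},\quad Bnm\ge\tfrac12\eps^{-2-d/s},\quad \eta(Bm-1)\le\eps,\quad m/\tau\le2\eps^{1/\beta}.
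\end{equation}

Every $\sqrt{p_i}$ lies in $\Sc=\{f:L^{-1/2}\le f\le L^{1/2},\ \|f\|_{C^s}\le L'\}$ for a constant $L'$. This set is closed and convex in $L^2$. Let $\Pi$ be the projection onto it, which does not increase distances. For a field with $\|u\|_{C^1}\le2c_0$, the map $\Id+u$ is a diffeomorphism, and
\[
W_uf=f\circ(\Id+u)\,\det(I+Du)^{1/2}
\]
defines a unitary operator on $L^2$. For two such fields and $f\in\Sc$,
\begin{equation}\label{lip}
\|W_uf-W_wf\|\le C\|u-w\|_{C^1}.
\end{equation}
By \eqref{A1}, \eqref{A3} and unitarity,
\begin{equation}\label{resid}
\|\sqrt{p_j}-W_{u_{ji}}\sqrt{p_i}\|\le\sqrt L\,\eta|i-j|\qquad\text{for }|i-j|\le\tau.
\end{equation}
Let $\psi_b$ be the square root of the last density in block $b$. Every density in that block is within $C\eps$ of $\psi_b^2$. Put $\eta'=\sqrt L\,\eta m$, so that $\eta'(B-1)\le C\eps$. For $|b-b'|\le Q$ there is a field $u$ with
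\begin{equation}\label{step}
\|u\|_{C^r}\le c_0\min\{1,2\eps|b-b'|^\beta\},\qquad\|\psi_{b'}-W_u\psi_b\|\le\eta'|b-b'|.
\end{equation}

\subsection{Entropy of the Reachable Densities}
The first lemma shows that a nearly unbiased error in the flow has only a second-order effect.
\begin{lemma}\label{le:second}
Let $r>2$, $f,g\in\Sc$ and $\|u\|_{C^r}\le c_0$. If $w$ is a random $C^1$ field with finitely many values and $\|w\|_{C^1}\le c$, then
\[
\E\|W_{u+w}f-g\|^2\le\|W_uf-g\|^2+C\|\E w\|_{C^1}+C\,\E\|w\|_{C^1}^2.
\]
\end{lemma}
\begin{proof}
Put $v=w\circ(\Id+u)^{-1}$ and $g'=W_u^{-1}g$. Then $W_{u+w}=W_uW_v$ and $\|v\|_{C^1}\le C\|w\|_{C^1}$. Also $\|g'\|_{C^1}\le C$, because $r>2$. Up to $O(\|w\|_{C^1}^2)$, the inner product $\langle W_{u+w}f,g\rangle=\langle W_vf,g'\rangle$ equals
\[
\langle f,g'\rangle+\tfrac12\langle f\dv v,g'\rangle+\int_0^1\!\!\int\nabla f(x+tv(x))\cdot v(x)g'(x)\,dx\,dt.
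\]
The substitution $y=x+tv(x)$ turns the last term into $\langle v\cdot\nabla f,g'\rangle+O(\|w\|^2_{C^1})$. The first-order terms are thus a linear functional of $w$ bounded by $C\|w\|_{C^1}$. We take expectations and use $\|W_{u+w}f\|=\|W_uf\|$. \qed
\end{proof}

The central step is that the densities reachable in $\ell$ blocks have entropy sublinear in $\ell$.
\begin{lemma}\label{le:reach}
There is $\gamma\in(0,1)$ with the following property. For $f\in\Sc$, $1\le\ell\le B$ and $\theta\in(0,1]$ there is a set $\Nc(f,\ell,\theta)\subset\Sc$ of log-size at most $C\theta^{-3}\ell^\gamma$ such that, for every sequence in $\Mc(\tau,\eta)$ and all $|b-b'|\le\ell$,
\begin{equation}\label{reach}
\min_{g\in\Nc(f,\ell,\theta)}\|g-\psi_{b'}\|\le(1+\theta)\big(\|f-\psi_b\|+\eta'|b-b'|+C\theta\eps\big).
\end{equation}
\end{lemma}
\begin{proof}
Note that $\rho>\beta d\ge d/2$. If $\ell\le Q$, we take the functions $\Pi W_wf$, with $w$ in a $\theta\eps$-net of the $C^r$ ball of radius $c_0\min\{1,2\eps\ell^\beta\}$. Then \eqref{reach} follows from \eqref{lip}, \eqref{step} and unitarity. The log-size is at most $C\theta^{-2}\ell^{\beta d/\rho}$.

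Now let $\ell>Q$. As $\ell\le2\eps^{-d/s}$ and $\eps$ is small, this forces $s\le\beta d$, and hence $r>2$. Put $U=\lceil\ell/Q\rceil$ and $\zeta=\theta\eps/\sqrt U$, and fix $\kappa\in(d,2\rho)$.

We first round a field $u$ in the $C^r$ ball of radius $c_0$ at random. Let $u^{[l]}$ be a nearest point of a fixed $\zeta2^{-l\rho}$-net of this ball, which has log-size at most $C\zeta^{-d/\rho}2^{ld}$. Let $l_*$ be the first $l$ with $2^{-l\rho}\le\zeta$. With independent Bernoulli variables $\xi_l$ of mean $2^{-l\kappa}$, define
\[
\tilde u=u^{[0]}+\sum_{l=1}^{l_*}\xi_l2^{l\kappa}\big(u^{[l]}-u^{[l-1]}\big).
\]
Then $\E\tilde u=u^{[l_*]}$. Together with Minkowski's inequality this gives
\[
\|\E\tilde u-u\|_{C^1}\le\zeta^2,\qquad
\big(\E\|\tilde u-u\|_{C^1}^2\big)^{1/2}\le C\zeta\sum_{l\ge0}2^{l(\kappa/2-\rho)}\le C\zeta.
\]
For every outcome, $\|\tilde u-u\|_{C^1}\le C\log(1/\zeta)\max\{\zeta,\zeta^{2-\kappa/\rho}\}$, which is small. The field $\tilde u$ is determined by $u^{[0]}$, the bits $\xi_l$, and two net points for each $l$ with $\xi_l=1$. This is a prefix code whose decoder does not depend on $u$. Since $\kappa>d$, its expected length is at most $C\zeta^{-d/\rho}$.

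Next choose a monotone sequence $b=b_0,\dots,b_U=b'$ with steps of size at most $Q$. Let $u_k$ be the field in \eqref{step} for the $k$-th step, and round these fields independently. Define $f_0=f$, $f_k=\Pi W_{\tilde u_k}f_{k-1}$ and $E_k^2=\E\|f_k-\psi_{b_k}\|^2$. Lemma \ref{le:second}, applied conditionally on $f_{k-1}$, gives
\[
E_k^2\le\big(E_{k-1}+\eta'|b_k-b_{k-1}|\big)^2+C\zeta^2.
\]
By induction, $E_U\le\|f-\psi_b\|+\eta'|b-b'|+C\sqrt U\zeta$.

With probability at least $1-\theta/2$, the total code length is at most $CU\zeta^{-d/\rho}/\theta$. Some outcome in this event has $\|f_U-\psi_{b'}\|^2\le E_U^2/(1-\theta/2)$. Hence \eqref{reach} holds for the set of all $f_U$ produced by codes of at most that length.

It remains to bound the log-size of this set. Since $U\le C\ell\eps^{1/\beta}\le C\eps^{1/\beta-d/s}$, it is at most
\[
C\theta^{-3}U^{1+\frac d{2\rho}}\eps^{-\frac d\rho}\le C\theta^{-3}\ell\,\eps^{\delta_0},\qquad
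\delta_0=\frac1\beta-\frac d\rho-\frac d{2\rho}\Big(\frac ds-\frac1\beta\Big).
\]
The condition $r>r_+$ says exactly that $\delta_0>0$. Finally $\eps^{\delta_0}\le C\ell^{-\delta_0s/d}$, so we may take $\gamma=\max\{\beta d/\rho,\,1-\delta_0s/d\}$. \qed
\end{proof}

\begin{lemma}\label{le:path}
For $f\in\Sc$ and $1\le\ell\le B$ there is a set $\Tc(f,\ell)\subset\Sc^\ell$ of log-size at most $C\ell$ such that, for every sequence in $\Mc(\tau,\eta)$ and every $b\le B-\ell+1$, some $(g_0,\dots,g_{\ell-1})\in\Tc(f,\ell)$ satisfies $\max_k\|g_k-\psi_{b+k}\|\le C(\|f-\psi_b\|+\eps)$.
\end{lemma}
\begin{proof}
Put $g_0=f$. For $k\ge1$, let $2^j$ be the largest power of two dividing $k$, and let $g_k$ range over $\Nc(g_{k-2^j},2^j,(j+1)^{-2})$. At most $\ell2^{-j}$ indices have level $j$, so the log-size is at most $C\ell\sum_j(j+1)^62^{j(\gamma-1)}\le C\ell$. The chain leading from $0$ to $k$ uses each level at most once. We iterate \eqref{reach} along it, using $\sum_j(j+1)^{-2}<\infty$ and $\eta'k\le C\eps$. \qed
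\end{proof}

\subsection{The Pilot Estimate}
We need a standard bound for least squares over a finite set.
\begin{lemma}\label{le:ls}
Let $Y_1,\dots,Y_M$ be independent with densities $q_i\le L$. Let $\mathcal F$ be a finite set of sequences $g=(g_1,\dots,g_M)$ with $0\le g_i\le L$, and put $D_g=\sum_i\|g_i-q_i\|^2$. If $\hat g$ minimizes $\sum_i(\|g_i\|^2-2g_i(Y_i))$ over $\mathcal F$, then $\E D_{\hat g}\le2\min_gD_g+16L\log|\mathcal F|$.
\end{lemma}
\begin{proof}
Let $Z_g$ be $\sum_i(g_i-q_i)(Y_i)$ minus its mean. Then $\hat g$ minimizes $D_g-2Z_g$. The centered summands are bounded by $2L$ and have total variance at most $LD_g$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E\exp\{(Z_g-D_g/4)/(4L)\}\le1$. Hence $\E\max_g(Z_g-D_g/4)\le4L\log|\mathcal F|$. The claim follows from $D_{\hat g}/2=(D_{\hat g}-2Z_{\hat g})+2(Z_{\hat g}-D_{\hat g}/4)$. \qed
\end{proof}

Put $\bar s=\min\{s,2\}$ and $\vartheta=1-1/\bar s\in(0,1/2]$. Define $\ell_0=B$ and $\ell_k=\lceil\ell_{k-1}^\gamma\rceil$, so that $\ell_k\le CB^{\gamma^k}$. By \eqref{blocks} there is a constant $k_*$ such that, for small $\eps$,
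\begin{equation}\label{short}
\ell:=\ell_{k_*}\le Q,\qquad A:=\eps\ell^\beta\ \text{ satisfies }\ A^{1+\vartheta}\le\eps.
\end{equation}
We split the points of each block into $k_*+2$ groups of size $\nu\ge cnm\ge c\eps^{-2}$, discarding any remainder. Each stage $k=0,\dots,k_*$ has its own group, and the last group is reserved for the correction.

Stage $k$ applies Lemma \ref{le:ls} to the last $\ell_k$ blocks. Its candidates are the paths in $\bigcup_f\Tc(f,\ell_k)$, where a path assigns to each observation the square of its entry for that block. At stage $0$, $f$ ranges over an $\eps$-net of $\Sc$. At stage $k\ge1$, it ranges over $\Nc(\hat f_{k-1},\ell_{k-1},1)$. The stage outputs the entry $\hat f_k$ of the selected path at a uniformly random block $\hat b_k$ of its window.

The log-number of candidates is at most $C(\eps^{-d/s}+B)$ at stage $0$ and at most $C(\ell_{k-1}^\gamma+\ell_k)$ at stage $k\ge1$. By \eqref{blocks}, it is in both cases at most $C\eps^2$ times the sample size $\ell_k\nu$. On $\Sc$ we have $\|f^2-g^2\|\asymp\|f-g\|$. Lemmas \ref{le:reach}--\ref{le:ls}, applied conditionally on the earlier stages, therefore give
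\[
\E\|\hat f_0-\psi_{\hat b_0}\|^2\le C\eps^2,\qquad
\E\|\hat f_k-\psi_{\hat b_k}\|^2\le C\big(\E\|\hat f_{k-1}-\psi_{\hat b_{k-1}}\|^2+\eps^2\big).
\]
Put $q=\hat f_{k_*}^2$. Then $\|q\|_{C^s}\le C$, and there is a random time $\hat t$ in the last $\ell$ blocks such that $e=\|q-p_{\hat t}\|$ satisfies $\E e^2\le C\eps^2$.

\subsection{Correction to the Current Time}
We condition on $q$ and $\hat t$. Let $i$ lie in the last $\lambda\le\ell$ blocks, so that $\|u_{iT}\|_{C^r}\le C\eps\lambda^\beta$ and $\eta(T-i)\le\eps\lambda/\ell$. From \eqref{resid} and Taylor's formula for $p_T\circ(\Id+u_{iT})\det(I+Du_{iT})$,
\[
\|p_i-p_T-\dv(p_Tu_{iT})\|\le C(\eps\lambda^\beta)^{\bar s}+C\eps\lambda/\ell.
\]
In particular $\|p_T-q\|\le e+CA$. If $\|g\|_{C^s}\le C$, mollification at scale $h$ gives $\|\nabla g\|\le C(\|g\|/h+h^{\bar s-1})$, and so $\|g\|+\|\nabla g\|\le C\|g\|^\vartheta$. We apply this to $g=p_T-q$ and use $\bar s-1\ge\vartheta$ to obtain
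\begin{equation}\label{lin}
\|p_i-p_T-\dv(qu_{iT})\|\le(\lambda/\ell)^\beta R,\qquad R=C\{A(e+A)^\vartheta+\eps\}.
\end{equation}
By Jensen's inequality and \eqref{short}, $\E R^2\le C\eps^2$.

Let $V_j$ be the space of functions $\dv(qv)$, where $v$ is a real trigonometric polynomial field of degree at most $2^j$, and let $V_{-1}=\{0\}$. Then $\dim V_j\le C2^{jd}$. Jackson's theorem approximates $u\in C^r$ by such a field within $C2^{-j\rho}\|u\|_{C^r}$ in $C^1$. Hence
\begin{equation}\label{jack}
\operatorname{dist}(\dv(qu),V_{j-1})\le C2^{-j\rho}\|u\|_{C^r}\qquad(j\ge0).
\end{equation}
Fix $\kappa\in(d,\rho/\beta)$. Let $J$ be the largest integer with $2^{\kappa J}\le\ell$, and put $\lambda_j=\lceil2^{\kappa j}\rceil$. Let $\mathcal B_j$ be an orthonormal basis of $V_j\ominus V_{j-1}$, and let $\hat E_j$ denote the average over the reserved points in the last $\lambda_j$ blocks. Our estimator is
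\[
\hat h=q+\sum_{j=0}^J\sum_{\varphi\in\mathcal B_j}\big(\hat E_j\varphi-\langle q,\varphi\rangle\big)\varphi.
\]
Its error has three parts. First, the integrated variance is at most
\[
\sum_j\frac{L\dim V_j}{\lambda_j\nu}\le C\eps^2\sum_j2^{j(d-\kappa)}\le C\eps^2.
\]
Second, the bias in $V_j\ominus V_{j-1}$ is the projection of an average of $p_i-p_T$ over the last $\lambda_j$ blocks. By \eqref{lin} and \eqref{jack}, its norm is at most $C\eps2^{j(\kappa\beta-\rho)}+(\lambda_j/\ell)^\beta R$. These bounds sum to at most $C(\eps+R)$.

Third, the bias orthogonal to $V_J$ is the projection of $(q-p_{\hat t})+(p_{\hat t}-p_T)$. Its norm is at most $e+C2^{-J\rho}\eps\ell^\beta+R\le e+C\eps+R$.

Taking expectations gives $MISE(\hat h)\le C\eps^2$. Averaging over the random blocks $\hat b_k$ removes the randomization without increasing the MISE.

\subsection{Lower Bound}\label{se:lower}
We use a version of Assouad's lemma that allows exceptional sign patterns. Let $\Ham$ denote Hamming distance.
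\begin{lemma}\label{le:assouad}
Let $\Omega\subset\{\pm1\}^M$ contain at least three quarters of all patterns, and let $(p_i^\omega)\in\Mc(\tau,\eta)$ for $\omega\in\Omega$. Suppose that $n\sum_i\|p_i^\omega-p_i^{\omega'}\|^2\le C$ whenever $\omega,\omega'\in\Omega$ differ in one sign. Suppose also that there are functions $h_\omega$ with $\|p_T^\omega-h_\omega\|\le\delta$ and $\|h_\omega-h_{\omega'}\|^2\ge\Delta\Ham(\omega,\omega')$ on $\Omega$. Then $\Rc\ge c\Delta M-\delta^2$.
\end{lemma}
\begin{proof}
Let $h_{\hat\omega}$ be nearest to $\hat h$. Then $\Delta\Ham(\hat\omega,\omega)\le8\|\hat h-p_T^\omega\|^2+8\delta^2$. In each coordinate direction, at least half of the edges of the cube have both ends in $\Omega$. Across such an edge the Kullback--Leibler divergence is at most $LC$, because the densities are at least $1/L$. The two probabilities of misidentifying that sign thus sum to at least $e^{-LC}/2$ \cite[Lemma 2.6]{tsy}. Summing over edges shows that $\E\Ham(\hat\omega,\omega)\ge cM$ on average over $\Omega$. \qed
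\end{proof}

We also use a scaling estimate. Let $e_1$ be the first coordinate vector, let $k\ge1$, and let $a$ be small. If a smooth function $w$ satisfies $\|D^lw\|_\infty\le Cak^{l-1}$ for $0\le l\le r+2$, then for $\lambda,\lambda'\in[0,1]$,
\begin{equation}\label{scale}
\|(\Id+\lambda'we_1)^{-1}\circ(\Id+\lambda we_1)-\Id\|_{C^r}\le Cak^\rho|\lambda-\lambda'|.
\end{equation}
Indeed, after dilation by $k$, both maps and their inverses have bounded derivatives. The mean value theorem then bounds the displacement and its first $\lceil r\rceil$ derivatives by $Ca|\lambda-\lambda'|$. Undoing the dilation gives \eqref{scale}.

Fix a nonzero smooth $\chi$ supported in $(0,1)^d$. For integers $k,t\ge1$, define
\begin{equation}\label{ramp}
w_\omega(x)=\frac ak\sum_{z\in\{0,\dots,k-1\}^d}\omega_z\chi(kx-z),\qquad \lambda_i=\Big(1-\frac{T-i}t\Big)_+,
\end{equation}
and $p_i^\omega=1+\lambda_i\partial_1w_\omega$. Condition \eqref{A1} holds if $a\le ck^{-s}$. If in addition $nta^2\le Ck^d$ and \eqref{A2}--\eqref{A3} hold, then Lemma \ref{le:assouad} with $h_\omega=p^\omega_T$ gives $\Rc\ge ca^2$. We make two choices.

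For the second term of \eqref{rate}, take $G_i=\Id$ and put $a_t=(nt)^{-s/(2s+d)}$. Let $t\le T$ be the largest integer with $\eta(t-1)\le a_t$. Take $k=\lceil(nt)^{1/(2s+d)}\rceil$ and $a=ca_t$. If $t<T$, then $\eta t>a_{t+1}\ge a_t/2$, and \eqref{A3} holds. If $t=T$, we use $\lambda_i\equiv1$ instead. In both cases $\Rc\ge ca_t^2$, while the minimum in \eqref{rate} is at most $2a_t^2$.

For the first term, take $G_i=\Id+\lambda_iw_\omega e_1$. Then $p_i^\omega=\det DG_i$, so \eqref{A3} holds with $\eta=0$. Suppose that $k=1$ or $\rho<\beta d$, and put
\[
a_*=\big(k^{d-\rho/\beta}/N\big)^{\frac\beta{2\beta+1}},\qquad a=ca_*,\qquad t=\lceil\tau(a_*k^\rho)^{1/\beta}\rceil.
\]
The number being rounded is at least one by \eqref{small}, so $nta_*^2\le2k^d$. Since $|\lambda_i-\lambda_j|\le(|i-j|/t)^\beta$, \eqref{scale} implies \eqref{A2}. Therefore
\begin{equation}\label{rough}
\Rc\ge c\big(k^{d-\rho/\beta}/N\big)^{\frac{2\beta}{2\beta+1}}\qquad\text{whenever }a_*\le k^{-s}.
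\end{equation}
Taking $k=1$ finishes the proof of Theorem \ref{th:main}.

\subsection{Gaussian Mixtures}
In this subsection constants may depend on $I$. The densities in Corollary \ref{cor} are bounded below, and for every integer $l$ they satisfy $\|p_i\|_{C^l}\le C_l$ and $\|p_i-p_j\|_{C^l}\le C_l(|i-j|/\tau)^\beta$. Let $G_i$ be the Rosenblatt map, whose $k$-th component is the conditional distribution function of $x_k$ given $x_1,\dots,x_{k-1}$ under $p_i$. It is a diffeomorphism of $\Tb^d$ with $\det DG_i=p_i$. Its Jacobian is triangular with diagonal bounded below, so $G_i^{-1}$ has bounded derivatives of every order. Also $\|G_i-G_j\|_{C^l}\le C_l(|i-j|/\tau)^\beta$.

The mean value theorem applied to $u_{ij}=G_j^{-1}\circ G_i-G_j^{-1}\circ G_j$ shows that the sequence lies in $\Mc(c\tau,0)$, with $s=d+1$, $r=d+2$ and a suitable $L$. If $c\tau<1$, then $N$ is bounded and the claim is trivial. Otherwise we keep a constant fraction of each batch to restore \eqref{small}. Theorem \ref{th:main} with $t=T\ge\tau$ then proves the corollary.

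\section{Appendix: Proof of Theorem \ref{th:sw}}
{\bf Part (a):} Let $k$ be the power of two with $k\le N^{1/(2s+d+1/\beta)}<2k$. The Rudin--Shapiro polynomial $P(x)=\sum_{j=0}^{k-1}\pm e^{2\pi\mathrm ijx}$ satisfies $|P|\le\sqrt{2k}$ \cite{rudin}. Put
\[
p(x)=1+a\operatorname{Re}\Big(e^{2\pi\mathrm ikx_1}\prod_{l=1}^dP(x_l)\Big),\qquad a=ck^{-s-d/2}.
\]
Bernstein's inequality for trigonometric polynomials gives \eqref{A1}. Let $p_i(x)=p(x-\lambda_ie_1/(8k))$, with $\lambda_i$ as in \eqref{ramp} and $t=\lceil C\tau k^{-1/\beta}\rceil$. Then \eqref{A2} holds. By \eqref{small} we have $\tau k^{-1/\beta}\ge1$, so $nt\le Ck^{2s+d}$.

Consider an integer frequency $\xi\in[k,2k)\times[0,k)^{d-1}$. The Fourier coefficient of $p_i$ at $\xi$ has modulus $a/2$. It is real for $i\le T-t$, and for $i=T$ its imaginary part has modulus at least $a/(2\sqrt2)$. The coefficient of \eqref{SW} is $\sum_iz_iY_i$, where $Y_i$ is the empirical coefficient of batch $i$. The numbers $z_i$ are real because the kernels are even.

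If $t\sum_iz_i^2\le1/4$, the imaginary part of the mean has modulus at most $a/4$ by Cauchy--Schwarz, and the bias is at least $a/10$. Otherwise the variance is at least $\sum_iz_i^2/(2n)\ge1/(8nt)$. Each of the $k^d$ frequencies thus contributes at least $ck^{-2s-d}$, and the MISE is at least $ck^{-2s}$.

\vspace{.2cm}\noindent
{\bf Part (b):} Let $p_i$ be the isotropic wrapped Gaussian with mean $\mu_ie_1$, where $\mu_i=c_0\min\{1,((T-i)/\tau)^\beta\}\le1/4$. Its variance is a constant large enough for \eqref{A1}. Let $\delta^2$ be the larger of the MISE and $N^{-2\beta/(2\beta+1)}$. We may assume that $\delta$ is small. The bias at frequency $e_1$ gives
\[
\Big|1-e^{-2\pi^2\sigma^2}\sum_i\alpha_ie^{-2\pi\mathrm i\mu_i}\Big|\le C\delta.
\]
Comparing moduli yields $\sigma^2\le C\delta$, and the imaginary part then yields $\sum_i\alpha_i\mu_i\le C\delta$. Half of the weight therefore lies on at most $1+C\tau\delta^{1/\beta}$ batches. Since $\tau\delta^{1/\beta}\ge1$, we get $\sum_i\alpha_i^2\ge c/(\tau\delta^{1/\beta})$. The integrated variance now shows that
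\[
\delta^2\ge\frac cn\sum_i\alpha_i^2\sum_{\xi\ne0}e^{-4\pi^2\sigma^2|\xi|^2}\ge\frac{c}{N}\,\delta^{-d/2-1/\beta}.
\]
Hence $\delta^2\ge cN^{-4/(4+d+2/\beta)}$. For large $N$ this exceeds $N^{-2\beta/(2\beta+1)}$, so $\delta^2$ is the MISE.

\section{Appendix: Proof of Theorem \ref{th:stir}}
If $\rho<\beta d$, we apply \eqref{rough} with $k$ a small power of $N$. It remains to treat $s<\beta d$, which implies $d\ge2$.

\vspace{.2cm}\noindent
{\bf Parameters:} There are $\kappa>0$ and integers $k,\Lambda$, growing as positive powers of $N$, such that for large $N$,
\begin{equation}\label{par}
k^d\ge N^{\frac1{2\beta+1}+\kappa},\qquad k^d(k\Lambda)^{2s}\le N^{1-\kappa},\qquad k^{d+2\rho}\le N^{1-\kappa}\Lambda^{d-1}.
\end{equation}
To see this, start from $\kappa=0$, $k^d=N^{1/(2\beta+1)}$ and $\Lambda=k^{\beta d/s-1}$. The first two relations are then equalities, and the third has a strict gap in the exponent because $r<r_-$. We lower the exponent of $\Lambda$ slightly and raise that of $k$ by a much smaller amount. Put
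\[
U=\Lambda^{d-1},\quad\varsigma=(NU)^{-1/2},\quad a=\varsigma k^{d/2}\log N,\quad \bar a=a\sqrt U\log N.
\]
By \eqref{par}, $ak^\rho\to0$ and $\bar a(k\Lambda)^s\to0$.

\vspace{.2cm}\noindent
{\bf The Flow:} Write $x=(z,y)\in\Tb\times\Tb^{d-1}$. Fix a smooth $g:\Tb^{d-1}\to\R^{d-1}$ with $g(y)=y$ on $[0,1/2]^{d-1}$, and define the shears $S_A(z,y)=(z+A\cdot g(y),y)$. Fix a smooth $\varphi$ supported in $(0,1/2)^{d-1}$ and equal to one on $[1/8,3/8]^{d-1}$. Let $\Xi$ be the set of integer points $\xi=(\xi_1,\xi')$ in $(k,2k]\times[0,k)^{d-1}$. With independent uniform signs, put
\[
w_j(x)=\varphi(y)\sum_{\xi\in\Xi}\varsigma\,\omega_{j\xi}\frac{\sin(8\pi\xi\cdot x)}{8\pi\xi_1},\qquad j=1,\dots,U.
\]
By Hoeffding's inequality on a grid of polynomial size, with probability tending to one each of these $U$ sums is bounded by $a/k$ everywhere. We condition on this event. The $w_j$ remain independent and symmetric, and Bernstein's inequality gives $\|D^lw_j\|_\infty\le C_lak^{l-1}$.

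List $\{0,\dots,\Lambda-1\}^{d-1}$ as $A_1=0,A_2,\dots,A_U$ so that consecutive points are neighbors, and put $A_0=0$. Starting from $G=\Id$, we run $U$ rounds, each with two phases of $t=\lceil C_1\tau\rceil$ batches. If $G$ is the map at the start of a phase, the maps in the two phases of round $j$ are respectively
\[
G\circ S_{\lambda(A_j-A_{j-1})}\qquad\text{and}\qquad G\circ(\Id+\lambda w_je_1),\qquad\lambda=\tfrac1t,\tfrac2t,\dots,1.
\]
The last round ends at time $T$. If necessary we drop the initial terms, or precede them by identity maps. Define $p_i^\omega=\det DG_i$, so that \eqref{A3} holds with $\eta=0$.

Within one phase $\|u_{ii'}\|_{C^r}\le C|i-i'|/t$, directly for the shears and by \eqref{scale} otherwise. An interval of length $\tau$ spans at most two phases, and composing two such maps preserves the bound up to a constant. Hence \eqref{A2} holds when $C_1$ is large.

\vspace{.2cm}\noindent
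{\bf The Accumulated Perturbation:} Put $v_j=w_j\circ S_{-A_j}$. Moving the shears to the right shows that every $G_i$ has the form
\[
(\Id+v_1e_1)\circ\dots\circ(\Id+v_{j-1}e_1)\circ(\Id+\lambda v_je_1)\circ S_A,\qquad A\in[0,\Lambda]^{d-1}.
\]
In the coordinates $(kz,k\Lambda y)$, the displacement $v_l$ becomes $V_l(z,y)=kv_l(z/k,y/(k\Lambda))$. This function and its derivatives of any fixed order are bounded by $Ca$. For fixed $j$ and $\lambda$, write the partial products as
\[
(\Id+V_le_1)\circ\dots\circ(\Id+\lambda V_je_1)=\Id+Z_le_1,\qquad l\le j.
\]
We claim that with probability tending to one, for all $l$, $j$ and $\lambda$,
\begin{equation}\label{mart}
\|Z_l\|_{C^{\lceil s\rceil+1}}\le C\bar a,\qquad\|Z_l-(V_l+\dots+\lambda V_j)\|_{C^1}\le C\bar a^2.
\end{equation}

Fix a unit cube, and let $H$ be the Sobolev--Hilbert space on it of a fixed integer order greater than $\lceil s\rceil+1+d/2$. We have $Z_j=\lambda V_j$ and
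\[
Z_l-Z_{l+1}=V_l+Z_{l+1}\int_0^1(\partial_zV_l)\circ(\Id+\theta Z_{l+1}e_1)\,d\theta.
\]
Both terms on the right are linear in $V_l$, so they are martingale differences as $l$ decreases. As long as $\|Z_{l+1}\|_H\le\bar a$, their $H$ norms are at most $Ca$ and $Ca\bar a$, by the standard product and composition estimates in $H$.

A martingale in a Hilbert space that starts at zero and has $U$ increments of norm at most $b$ reaches norm $x$ with probability at most $2\exp(-x^2/(2Ub^2))$ \cite{pinelis}. We apply this to $Z_l$ with $x=\bar a$, and to the sum of the second terms with $x=\bar a^2$, stopping both when $\|Z_l\|_H$ first exceeds $\bar a$. The failure probability is at most $4\exp(-c\log^2N)$. There are polynomially many choices of $j$, $\lambda$ and cube, so a union bound and the Sobolev embedding prove \eqref{mart}.

\vspace{.2cm}\noindent
{\bf The Risk:} Let $\Omega$ be the set of patterns satisfying the bounds on the $w_j$ and \eqref{mart}. For large $N$ it contains three quarters of all patterns. We check the remaining hypotheses of Lemma \ref{le:assouad}.

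First, $p_i^\omega(z,y)=1+(\partial_zZ_1)\big(k(z+A\cdot g(y)),k\Lambda y\big)$. Thus $\|p_i^\omega-1\|_{C^s}\le C\bar a(k\Lambda)^s\to0$, and \eqref{A1} holds.

Second, changing one sign changes one $V_l$ by at most $C\varsigma$ in $C^1$. The products to its left and right are unchanged, and their first two derivatives are bounded by \eqref{mart}. By the chain rule, each density changes by at most $C\varsigma$ uniformly. Hence $n\sum_i\|p_i^\omega-p_i^{\omega'}\|^2\le CnUt\varsigma^2\le C$.

Third, put $h_\omega=(1+\sum_j\partial_zv_j)\circ S_{A_U}$, so that $\|p_T^\omega-h_\omega\|\le C\bar a^2$ by \eqref{mart}. On $\Tb\times[1/8,3/8]^{d-1}$,
\[
\sum_j\partial_zv_j=\varsigma\sum_{j,\xi}\omega_{j\xi}\cos\big(8\pi\{\xi_1z+(\xi'-\xi_1A_j)\cdot y\}\big).
\]
The $Uk^d$ vectors $(\xi_1,\xi'-\xi_1A_j)$ are distinct, because each coordinate of $\xi'$ lies in $[0,\xi_1)$. Since also $\xi_1>0$, the cosines are orthogonal on this set. Shears preserve volume, so $\|h_\omega-h_{\omega'}\|^2\ge c\varsigma^2\Ham(\omega,\omega')$.

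Lemma \ref{le:assouad} and \eqref{par} now give, for large $N$,
\[
\Rc\ge c\varsigma^2Uk^d-C\bar a^4=c\frac{k^d}N-C\Big(\frac{k^d}N\Big)^2\log^8N\ge c'N^{-\frac{2\beta}{2\beta+1}+\kappa}.
\]
Theorem \ref{th:stir} follows.

\end{document}
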